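# THE PRICE OF ACCELERATION IN GREEDY ALGORITHMS FOR THE OPTIMUM NETWORK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract :**

The optimum network problem asks for a connected spanning subgraph of an $N$-node graph minimizing the sum of fixed edge costs and shortest-path routing costs. Its objective is not submodular, yet it is the application on which Minoux demonstrated the accelerated (lazy) greedy algorithm. We ask what the standard greedy algorithm (SG) and the accelerated one (AG) guarantee on this problem when they delete edges from the full graph.

We treat planar graphs whose fixed costs are proportional to the lengths. Even there, the best submodular approximation of the objective can be off by a factor of order $2^N$. Nevertheless, the worst-case ratio of (SG) lies between $\Omega(\log N)$ and $O(\log^2 N)$, whereas that of (AG) is $\Theta(\sqrt N)$. The upper bounds extend to graphs whose minors are sparse. A variant that reroutes traffic locally can be accelerated exactly, and keeps the $O(\log^2N)$ guarantee.

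## I - INTRODUCTION

Deleting the least useful link until no deletion pays is one of the oldest methods of network design [4] [5]. Each step compares all the links, and each comparison needs shortest path computations. Minoux [1] showed how to avoid most of this work by storing old values and recomputing only the largest. For a submodular objective, the resulting algorithm (AG) still produces a greedy solution.

The experiments reported in [1], however, concern the optimum network problem, which is not submodular. They are supported there by the remark that a submodular function closely approximates its objective. Two questions remain: whether the greedy solution of this problem has any guarantee, and whether the guarantee survives acceleration.

Earlier work does not seem to answer either. Wong [6] proved strong inapproximability results for the version with a budget constraint. Chrobak, Kenyon and Young [7] obtained a logarithmic ratio for greedy deletion in the metric $k$-median problem, where the cost is supermodular. Failures of supermodularity in routing are studied in [8]. Submodular approximation of network design costs is studied in [9], with the set of requests, rather than the set of edges, as the variable. We know of no earlier sublinear ratio for (SG) or (AG) on the present problem.

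We answer both questions for planar graphs with fixed costs proportional to lengths, arbitrary requirements, and a network that must connect all nodes.

- In the worst case, no submodular function is close to the objective (section II).
- (SG) is nonetheless within a factor $O(\log^2N)$ of the optimum, and it can lose a factor $\Omega(\log N)$ (section III). We do not close this gap.
- (AG), applied to the true objective, has worst-case ratio $\Theta(\sqrt N)$. The lower bound needs only one nonzero requirement and holds however ties are broken (section IV).

Finally, we show that a local rerouting rule, due to Minoux [2] [3], combines exact acceleration with the guarantee of (SG).

These results concern the greedy algorithms, not the approximability of the problem: for the same class, the planar spanners of [10] give a constant ratio. The grouping of nodes along a minimum spanning tree in Lemma 2 is borrowed from the literature on light spanners [11] [12]. The recursion in Theorem 3 is in the spirit of the diamond graphs of [13].

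## II - THE OPTIMUM NETWORK PROBLEM : ITS DISTANCE FROM SUBMODULARITY

Let $G=[X,U]$ be a connected simple graph with $N$ nodes and $M\ge2$ edges. Each edge $e$ has a fixed cost $\delta(e)\ge0$ and a length $\ell(e)\ge0$. Each pair of nodes has a requirement $\lambda_{ij}\ge0$.

A *network* is a set $S\subset U$ such that $[X,S]$ is connected. If $d_S$ denotes distance in $S$, its cost is

$$C(S)=\sum_{e\in S}\delta(e)+\rho(S),\qquad \rho(S)=\sum_{i<j}\lambda_{ij}\,d_S(i,j).$$

We call $\rho(S)$ the variable cost. Other sets have cost $+\infty$, and $C^*$ is the minimum cost.

The problem is *proportional* if the lengths are positive and $\delta=\kappa\ell$ for some constant $\kappa>0$. After rescaling the requirements we may take $\kappa=1$, and we do so. If $W$ is the length of a minimum spanning tree, then

$$C^*\ \ge\ W+\rho(U).\tag{1}$$

We write $D\ge1$ for a number such that every simple minor of $G$ has at most $D$ times as many edges as nodes. For planar graphs one may take $D=3$.

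Call $g$ an *$\alpha$-approximation* if $C\le g\le\alpha C$ on all networks, and if

$$g(S\cup T)+g(S\cap T)\ge g(S)+g(T)$$

whenever $S\cap T$ is a network. Thus $-g$ is a submodular approximation of the objective $-C$.

**Theorem 1 :**

*1) Every problem on $N$ nodes has a $2^{N-2}$-approximation.*

*2) For every $N\ge4$ and $\alpha<2^{N-3}$, some planar proportional problem on $N$ nodes has no $\alpha$-approximation.*

**Proof :** 1) For a nonempty proper subset $Z\subset X$, let $m_Z(S)$ be the smallest length of an edge of $S$ leaving $Z$. The value $m_Z(S\cup T)$ is the smaller of $m_Z(S)$ and $m_Z(T)$, and $m_Z(S\cap T)$ is at least the larger. So $m_Z$ is supermodular.

Define $g$ by replacing $d_S(i,j)$, in the formula for $C$, by the sum of $m_Z(S)$ over the $2^{N-2}$ sets $Z$ that contain $i$ but not $j$. Each term is at most $d_S(i,j)$. Conversely, take the chain from $i$ to $j$ in a minimum spanning tree of $S$. Each of its edges attains the minimum in its own fundamental cut, so the sum is at least $d_S(i,j)$.

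2) Let $k=N-3$, and take nodes $s,t,v_0,\dots,v_k$. The edges $sv_i$ and $v_it$, for $1\le i\le k$, have length 1. The edges $st$, $sv_0$ and $v_{i-1}v_i$ have length $\Lambda>2$ and form a spanning tree. This graph is planar. Let $w$ be its total length, and let the only requirement be $\lambda$, between $s$ and $t$.

For a set $R$ of unit edges, put $h(R)=g(U-R)$. This function is supermodular. If $R$ spares both unit edges at some $v_i$, then $h(R)\le a:=\alpha(2\lambda+w)$. Otherwise $\lambda\Lambda\le h(R)\le\alpha(\lambda\Lambda+w)$.

Suppose that $R$ contains both unit edges at $v_1,\dots,v_j$ and exactly one at each of $v_{j+1},\dots,v_k$. We claim that

$$h(R)\ge a+2^j(\lambda\Lambda-a).$$

This is clear for $j=0$. For $j>0$, let $R'$ and $R''$ be obtained from $R$ by omitting one or the other unit edge at $v_j$. Then $h(R'\cap R'')\le a$, so $h(R)\ge h(R')+h(R'')-a$, and the claim follows by induction.

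Taking $j=k$ gives

$$\alpha\,[\lambda\Lambda+w+2^k(2\lambda+w)]\ \ge\ 2^k\lambda\Lambda.$$

If $\alpha<2^k$, this fails when $\Lambda$ and then $\lambda$ are chosen large enough. $\square$

## III - THE STANDARD GREEDY ALGORITHM

Since the empty set has infinite cost, the algorithms of [1] are applied to the set of deleted edges. The *saving* of an edge $e$ of a network $S$ is

$$\Delta_S(e)=C(S)-C(S-e).$$

It equals $-\infty$ when $e$ is a bridge.

**Standard greedy algorithm (SG)**

(a) Take $S=U$.

(b) Select $e\in S$ for which $\Delta_S(e)$ is maximum.

(c) If $\Delta_S(e)\le0$, STOP. Otherwise set $S\leftarrow S-e$ and return to (b).

From now on the problem is proportional, so that $\Delta_S(e)\le\ell(e)$.

Route each requirement on a shortest chain of $S$, and let $Y_S(e)$ be the resulting load of $e$. For $e=ij$, define the *detour*

$$\pi_S(e)=d_{S-e}(i,j)-\ell(e).$$

It is infinite for a bridge, and it can only grow when other edges are deleted. The load of $e$ can always be sent along a shortest chain between its ends. Therefore

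$$\Delta_S(e)\le\sigma<\ell(e)\quad\Longrightarrow\quad e\text{ is a bridge, or }\ Y_S(e)\,\pi_S(e)\ge\ell(e)-\sigma.\tag{2}$$

The next two lemmas hold for any sequence of deletions with positive savings, starting from $U$.

For $\sigma>0$, let $S(\sigma)$ be the network just before the first deletion whose saving is at most $\sigma$. If there is no such deletion, $S(\sigma)$ is the final network $\bar S$. Since a saving never exceeds a length,

$$S(\sigma)\text{ contains every edge of length at most }\sigma.\tag{3}$$

Call an edge *late at $\sigma$* if it belongs to $S(\sigma)$ and $\sigma<\ell(e)\le2\sigma$. Its *excess* is then $\ell(e)-\sigma$. Let $p(\sigma)$ be the number of late edges, and put

$$\Phi(\sigma)=\rho(U)+2\int_\sigma^\infty p(\tau)\,d\tau .$$

**Lemma 1 :**

*For every $\sigma>0$, we have $\rho(S(\sigma))\le\Phi(\sigma)$ and $C(\bar S)\le\Phi(\sigma)+M\sigma$.*

**Proof :** Let $\theta(e)$ be the smallest saving among the deletions up to and including that of $e$. Put $\theta(e)=0$ if $e$ is never deleted. Then $e\in S(\tau)$ exactly when $\tau\ge\theta(e)$.

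Let $z(e)$ be the positive part of $\ell(e)-\max\{\sigma,\theta(e)\}$. The values $\tau\ge\sigma$ at which $e$ is late form an interval of length $\min\{z(e),\ell(e)/2\}\ge z(e)/2$. Hence

$$\rho(U)+\sum_e z(e)\le\Phi(\sigma).$$

The deletion of an edge $e\notin S(\sigma)$ raised the variable cost by $\ell(e)$ minus its saving, which is at most $z(e)$. This gives the first inequality. An edge $e\in S(\sigma)$ has $\ell(e)\le z(e)+\sigma$. Together with $C(\bar S)\le C(S(\sigma))$, this gives the second. $\square$

It remains to count the late edges. By (2), each of them has a large load or a large detour. The next lemma controls those with a large detour.

**Lemma 2 :**

*Let $r,x>0$. Let $q(\sigma)$ be the number of edges $e\in S(\sigma)$ with $\sigma<\ell(e)\le\sigma+x$ and $\pi_{S(\sigma)}(e)>4r$. Then*

$$\int_r^\infty q(\sigma)\,d\sigma\ \le\ x\cdot\min\{M,\ 2DW/r\}.$$

**Proof :** In a minimum spanning tree, choose a maximal set of nodes, called centers, whose mutual tree distances exceed $r$. Assign each node to its nearest center in the tree, resolving ties by a fixed order of the centers. Each resulting cluster is a subtree of radius at most $r$. By (3), its edges belong to $S(\sigma)$ for all $\sigma\ge r$.

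A tour around the tree has length $2W$, so there is either one cluster or at most $2W/r$ clusters. Contracting them gives a minor of $G$. Hence at most $\min\{M,2DW/r\}$ pairs of clusters are adjacent.

Suppose that $e$ is counted in $q(\sigma)$, with $\sigma\ge r$. Its ends lie in different clusters, since otherwise they would be joined in $S(\sigma)-e$ by a chain of length at most $2r$. If $e'$ is another edge of $S(\sigma)$ between the same two clusters, then

$$4r<\pi_{S(\sigma)}(e)\le\ell(e')+4r-\ell(e).$$

So $e$ is the unique shortest edge of $S(\sigma)$ between these clusters.

Let $\ell^*$ be the smallest length of an edge of $G$ between them. If $\ell^*\le\sigma$, that edge would belong to $S(\sigma)$ and be shorter than $e$. Thus $\sigma<\ell^*\le\ell(e)\le\sigma+x$.

Each adjacent pair of clusters therefore contributes at most 1 to $q(\sigma)$, and only for $\sigma\in[\ell^*-x,\ell^*)$. $\square$

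**Theorem 2 :**

*On a proportional problem, for every $0<\varepsilon\le1/2$, the network $\bar S$ produced by (SG) satisfies*

$$C(\bar S)\ \le\ \frac{\rho(U)}{1-\varepsilon}+O\!\left(\frac{D\log^2N}{\varepsilon}\right)W .$$

*In particular, $C(\bar S)=O(\log^2N)\,C^*$ on planar graphs.*

**Proof :** By the greedy rule, every edge of $S(\sigma)$ has saving at most $\sigma$ in $S(\sigma)$. So (2) applies to every late edge.

If $\sigma\ge W$, then $S(\sigma)$ contains a minimum spanning tree. An edge longer than $\sigma$ is then not a bridge and lies on no shortest chain, so its saving is its whole length. Hence $p(\sigma)=0$ for $\sigma\ge W$.

Put $\sigma_0=W/M$, $y=2(\ln M)/\varepsilon$ and $J=\lceil\log_2M\rceil$. We bound the integral of $p$ over $[\sigma_0,W]$ by distinguishing three kinds of late edges.

(a) *Load at least $y$.* Each such edge contributes at least $y\sigma$ to $\rho(S(\sigma))$, which is at most $\Phi(\sigma_0)$ by Lemma 1. The total contribution to the integral is at most

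$$\Phi(\sigma_0)(\ln M)/y=\varepsilon\,\Phi(\sigma_0)/2 .$$

(b) *Load less than $y$, and excess in $(x/2,x]$, where $x=2^{-j}W$ and $0\le j<J$.* Put $r=x/(8y)$. By (2), the detour exceeds $4r$. The excess is at most $\sigma$, so $r\le\sigma$. By Lemma 2, each $j$ contributes at most $16DWy$.

(c) *Excess at most $W/M$.* Each edge contributes at most $W/M$, for a total of at most $W$.

Consequently

$$\Phi(\sigma_0)\le\rho(U)+\varepsilon\,\Phi(\sigma_0)+32DWyJ+2W .$$

Lemma 1 gives the stated bound, and (1) gives the ratio. $\square$

**Remark :** Proportionality cannot simply be dropped. Join $s$ to $t$ by one edge of fixed cost 2, and by a chain of $n\ge2$ edges of fixed cost 1, all of length 0. Join all these nodes to a hub by edges of fixed cost 0 and length $n$. With a unit requirement between $s$ and $t$, (SG) deletes the edge $st$ and stops at cost $n$, whereas $C^*=2$. The graph is planar.

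**Theorem 3 :**

*There are arbitrarily large planar proportional problems on which every run of (SG) has ratio $\Omega(\log N)$.*

**Proof :** Take two copies of a complete binary tree of height $k$. A link from a node of height $t$ to its parent has length $2\cdot4^t$. Place a unit requirement between the two copies of each leaf.

Put $m_t=12\cdot2^t$, $n_0=1$ and $n_{t+1}=2^{m_t}n_t$. The two copies of each node of height $t$ are joined by a *lane*, built in levels.

- The first level is a chain of $n_t$ equal edges, of total length $4^t$.
- To obtain the next level, place two equal edges in series alongside each edge of the current level. If that edge has length $a$, their total length is $a\cdot2^{1/(4\cdot2^t)}$.
- Do this $m_t$ times. The last level is a chain of $n_{t+1}$ edges, of total length $8\cdot4^t$.

Order the levels by height, and then by order of construction. From each level to the next, the edge length is multiplied by at most $2^{1/4}/2<5/8$. Subdivide the tree links into edges at most half as long as the shortest lane edge. The graph is series-parallel, and $\log N=O(2^k)$.

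We show that (SG) treats the levels in order. It deletes each level entirely, except the last level of a lane. There it deletes one edge if $t<k$, which cuts the lane and turns its remaining edges into bridges. Suppose that this has been so up to a level of height $t$ with edge length $a$.

*Suppose that this is not a last level.* The lane of a node $v$ of height $t$ is used only by the $2^t$ leaves below $v$. Indeed, any other leaf would travel at least $8\cdot4^t$ further in the two trees to use it, and the lane of its own ancestor of height $t$ has length at most $8\cdot4^t$. Deleting an edge of the current level therefore raises the variable cost by at most

$$2^t a\,\bigl(2^{1/(4\cdot2^t)}-1\bigr)\le a/4 .$$

Its saving is at least $3a/4$, which exceeds the length of every later edge.

*Suppose that this is a last level, with $t<k$.* An uncut lane can be replaced by two tree links and the intact lane of the parent. Their total length is $4\cdot4^t+4^{t+1}=8\cdot4^t$, the same as that of the lane. Each edge of an uncut lane thus has saving $a$, the largest available.

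This proves the description. In the end only the last level of the root lane joins the two trees, so $C(\bar S)\ge2^k\cdot8\cdot4^k$.

On the other hand, the two trees, all the last levels, and the first levels of the leaf lanes form a network of cost $O(4^k)$. The ratio is $\Omega(2^k)$. $\square$

## IV - THE ACCELERATED GREEDY ALGORITHM

In our setting the algorithm of [1] takes the following form.

**Accelerated greedy algorithm (AG)**

(a) Take $S=U$, and store the value $\Delta(e)=\Delta_U(e)$ for every edge.

(b) Select $e\in S$ with maximum stored value, and *examine* it: set $\Delta(e)\leftarrow\Delta_S(e)$.

(c) If another edge of $S$ now has a larger stored value, return to (b).

(d) If $\Delta(e)\le0$, STOP. Otherwise set $S\leftarrow S-e$ and return to (b).

Only part (a) of the proof of Theorem 2 is in danger. An edge may be examined while it carries a heavy load, and the load may then move elsewhere. The same traffic can thus keep many edges alive in succession. We now determine how much this can cost.

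**Theorem 4 :**

*On a proportional problem, the network $\bar S$ produced by (AG) satisfies $C(\bar S)=O(\sqrt{DM})\,C^*$. In particular, the ratio is $O(\sqrt N)$ on planar graphs.*

**Proof :** When (AG) leaves $S(\sigma)$, or stops there, all stored values are at most $\sigma$. So for each late edge $e$ there is a network $S'\supset S(\sigma)$ with $\Delta_{S'}(e)\le\sigma$. As before, this gives $p(\sigma)=0$ for $\sigma\ge W$.

By (3), a pair at distance at most $\sigma$ in $U$ is at the same distance in $S'$, and so does not use $e$. The other pairs have total requirement at most $\rho(U)/\sigma$. Put $L=W+\rho(U)$. Then $Y_{S'}(e)\le L/\sigma$, and (2) gives

$$\pi_{S(\sigma)}(e)\ \ge\ \pi_{S'}(e)\ \ge\ (\ell(e)-\sigma)\,\sigma/L .$$

Put $Q=\sqrt{DMWL}$ and $\sigma_j=2^jQ/M$. For $i,j\ge0$ with $\sigma_j<W$, consider the values $\sigma\in[\sigma_j,2\sigma_j)$, and the late edges with excess in $(x/2,x]$, where $x=2^{1-i}\sigma_j$. These classes cover all late edges for $\sigma\ge\sigma_0$.

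In such a class the detour exceeds $4r$, where $r=x\sigma_j/(8L)\le\sigma_j$. By Lemma 2, the class contributes to the integral of $p$ at most

$$\min\{xM,\ 16DWL/\sigma_j\}\ \le\ 16Q\min\{2^{j-i},2^{-j}\}\ \le\ 16Q\,2^{-i/4-j/2}.$$

The sum over $i$ and $j$ is $O(Q)$. Lemma 1 gives $C(\bar S)\le\rho(U)+O(Q)$, and $Q\le\sqrt{DM}\,C^*$ by (1). $\square$

The matching example is a chain reaction. One large requirement passes over a family of edges just when they are examined, so that their deletion is postponed. When they are finally deleted, they steer the requirement across a larger family, and so on.

We first describe one family. A *track* is a chain of edges of length at most 1. The *length* of a graph with two terminals is the distance between them.

For $2\le\ell\le4$, $0<u\le1$ and an integer $T\ge25$, the grid $\Gamma(\ell,u,T)$ is defined as follows.

- Its nodes are the points $(c,r)$, with $0\le c\le49$ and $0\le r\le T$. Its terminals are $(0,0)$ and $(49,0)$.
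- A vertical edge of length $u/2$ joins $(c,r)$ to $(c,r+1)$.
- For $1\le c\le49$ and $0\le r<T$, an edge of length $\ell$ joins $(c-1,r)$ to $(c,r)$. It lies in *column* $c$ and *row* $r$. These edges are called *walls* in the 25 odd columns, and *timers* in the 24 even columns.
- Each odd column is also crossed in row 0 by a track of length $\ell+Tu/25$.
- Each even column, except column 48, is crossed in row $T$ by a track of length $\ell$.

The grid is planar, with both terminals on the outer face.

**Lemma 3 :**

*1) If exactly the walls of rows $0,\dots,r-1$ have been deleted, where $0\le r\le T$, the length of the grid is $49\ell+ru$. If $r<T$, deleting in addition one timer of row $r$ would raise the length by exactly $u$.*

*2) Suppose that all walls have been deleted. Delete the timers row by row, starting with row 0, and from left to right in each row. Each deletion raises the length by $u$, except the last, which separates the terminals. Every node remains connected to a terminal.*

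**Proof :** 1) A chain between the terminals pays at least $\ell$ in each column. If it uses a wall, it pays at least $ru$ on vertical edges. If it uses none, it pays $Tu$ extra on the 25 tracks of row 0. The value $49\ell+ru$ is attained along row $r$ if $r<T$, and along row 0 if $r=T$.

Now delete a timer of row $r$. A neighbouring timer in the same column gives a chain that is longer by $u$. Suppose that some chain is shorter than $49\ell+(r+1)u$. It must use a wall, so it pays $ru$ vertically. It then cannot afford to reach row $r+1$, to use a track of row 0, or to cross a column more than once. So it crosses every odd column in row $r$. To pass the deleted timer it must leave row $r$ and come back, at a further cost of at least $u$. This is a contradiction.

2) Every odd column must be crossed in row 0. An even column whose first remaining crossing is in row $r$ therefore costs $\ell+ru$. Only column 48 can lose all its crossings, and it does so at the last deletion. $\square$

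**Theorem 5 :**

*There are arbitrarily large planar proportional problems, with one nonzero requirement, on which every run of (AG) ends with $\rho(\bar S)=\Omega(\sqrt N)\,C^*$.*

Since the loss is in the variable cost, no further deletions can repair it.

**Proof :** We construct a graph and a schedule of examinations that is compatible with the stored values, up to ties. We then perturb the graph so that (AG) has to follow the schedule.

*The graph.* Let $K\ge2$ be even, and put $\lambda=2^{K/2}$. For $0\le g\le K+1$, put

$$\ell_g=4-2^{g-K},\qquad u_g=2^{g-K}/\lambda,\qquad T_g=25\cdot2^g .$$

Thus $\ell_{g+1}=\ell_g-\lambda u_g$, $u_{g+1}=2u_g$ and $T_{g+1}=2T_g$.

Put $a_1=a_2=200$ and $a_{g+2}=a_g+25T_gu_g$. For $1\le g\le K+1$, let $\Gamma_g$ be the grid $\Gamma(\ell_g,u_g,T_g)$ in series with a track that brings its length to $a_g$. Its timers are said to be of *generation* $g$.

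The only requirement is $\lambda$, between two nodes $s$ and $t$. They are joined by two *branches* $A$ and $B$ in parallel. Each branch consists of three parts in series:

- a starter;
- copies of all the $\Gamma_g$ with $g$ odd, in parallel;
- copies of all the $\Gamma_g$ with $g$ even, in parallel.

A starter is a series of 601 edges, each in parallel with a track. Of these edges, 600 have length $\ell_0$, with tracks of length $\ell_0+u_0$. They are the timers of generation 0, and we group them into $T_0$ rows of 24. The remaining edge, called $e_A$ or $e_B$, has length $\ell_0+\frac32\lambda u_0$. Its track is longer than the edge by $3u_0$ in $A$, and by $\frac32u_0$ in $B$.

The graph is planar and has $O(2^K)=O(\lambda^2)$ nodes. Consider the network formed by the starters, the tracks, the vertical edges, and row 0 of every grid. Its total length is $O\bigl(\sum_g(a_g+T_gu_g)\bigr)=O(\lambda)$, and its distance from $s$ to $t$ is $O(1)$. Hence

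$$C^*=O(\lambda).\tag{4}$$

By Lemma 3, the length of $\Gamma_g$ just before its last timer is deleted is $a_{g+2}-u_g$. An intact $\Gamma_{g+2}$ takes over at that deletion. So the last timer, like the others, lengthens its branch by exactly $u_g$, and the network stays connected.

*The schedule.* Let $d$ be the length of $A$ minus the length of $B$. Initially $d=0$, so the stored value of every wall and timer, and of $e_A$ and $e_B$, is its length. All other edges have values at most 1 and play no part in the schedule.

Each scheduled edge will have maximum stored value. If its examination does not lower that value, the edge is deleted. Otherwise we say that it is *postponed*, and it waits until its new value is the maximum.

Stage 0 consists of five steps.

1. Examine $e_B$. It is deleted, and $d=-\frac32u_0$.
2. Examine $e_A$. It is postponed with value $\ell_0$.
3. Examine the timers of generation 0 in $A$. They are postponed with value $\ell_0-\lambda u_0=\ell_1$.
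4. Examine $e_A$ again. It is deleted, and $d=d_0:=\frac32u_0$.
5. Examine the timers of generation 0 in $B$. They are postponed with value $\ell_1$.

Stage $g$, for $1\le g\le K$, starts in the following state.

- We have $d=d_0$. Note that $0<d_0<u_g$.
- In each branch, the grids of index less than $g-1$ have lost all their walls and timers. If $g\ge2$, $\Gamma_{g-1}$ has lost exactly its walls. The grids of index at least $g$ are intact.
- The maximum stored value is $\ell_g$. It is held by the timers of generation $g-1$, and by the walls and timers of the two copies of $\Gamma_g$.

To *fire* a timer of generation $g-1$ means to examine it in stage $g$. In each branch, the timers are fired in the order of Lemma 3. Deleting such a timer raises the distance from $s$ to $t$ by at most $u_{g-1}$. Its saving is therefore at least its stored value, and it is deleted. A *block* of four firings in a branch lengthens that branch by $4u_{g-1}=2u_g$.

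For $r=0,\dots,T_g-1$, perform the following pass. The rows mentioned are those of $\Gamma_g$.

(a) Fire one block in $A$, so that $d=d_0+2u_g$. Examine the timers of row $r$ in $B$.

(b) Fire two blocks in $B$, so that $d=d_0-2u_g$. Examine the walls of row $r$ in $B$ and the timers of row $r$ in $A$, in any order. Now $d=d_0-3u_g$.

(c) Fire two blocks in $A$, so that $d=d_0+u_g$. Examine the walls of row $r$ in $A$. Now $d=d_0+2u_g$.

(d) Fire one block in $B$, so that $d=d_0$.

Each wall is examined while its branch is strictly the longer one. Its saving is its whole length, and it is deleted. By Lemma 3, a row of such deletions lengthens the branch by $u_g$, as stated.

Each timer of generation $g$ is examined while its branch is shorter than the other by more than $u_g$. By Lemma 3, it is postponed with value $\ell_g-\lambda u_g=\ell_{g+1}$.

A pass fires 12 timers in each branch, and $12T_g=24T_{g-1}$. So the stage fires exactly the timers of generation $g-1$, and it ends in the state required for the next stage.

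*Removing the ties.* Say that an examination of stage $g$ has *lag* $z$ if the stored value of the edge is $\ell_g-z$. We arrange that the lags are tiny and increase along the schedule, except where the order is immaterial.

To *trim* an edge by $z$ means to subdivide it, cutting off a piece of length $z$. No distance changes, and every saving of the long piece is lower by $z$.

Let $\omega_1>0$ be small. Trim $e_A$ by $\omega_1$, and the timers of generation 0 in $B$ by $2\omega_1$. This enforces stage 0. Then adjust the tracks of the timers of generation 0, by amounts that tend to 0 with $\omega_1$, so that the $i$-th firing of stage 1 has lag $i\omega_1$.

Suppose inductively that the firings of stage $g$ have positive increasing lags. Suppose also that the 48 firings belonging to any one row of generation $g-1$, in both branches together, have lags in arithmetic progression with difference $\omega_g$. These 48 firings make up exactly two passes.

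In pass $r$, let $z$ be the lag of the fourth firing. The timers examined in (a) need lags in $(z,\,z+\omega_g)$. Those examined in (b) need lags in $(z+8\omega_g,\,z+9\omega_g)$.

Put $\omega_{g+1}=\omega_g/49$. Number the 48 timers of row $r$ of generation $g$ in the order in which the next stage is to fire them (in any order if $g=K$). Trim the $i$-th by

$$z+i\omega_{g+1}\quad\text{if it is in }B,\qquad z+8\omega_g+i\omega_{g+1}\quad\text{if it is in }A .$$

Trim each wall by any amount strictly between the lags of the two firings that surround it in the schedule. This enforces stage $g$.

Finally, in branch $A$ only, replace $u_g$ by $u_g-8\omega_g/\lambda$, both in $\Gamma_g$ and in the definition of $a_{g+2}$. The timers of generation $g$ in $A$ are then postponed with values higher by $8\omega_g$. They are still deleted when fired, since the same modified step governs their postponement and their deletion. The $i$-th timer of row $r$ now has lag $z+i\omega_{g+1}$ in stage $g+1$, whichever branch it is in. This completes the induction.

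The two branches still have equal initial lengths. For fixed $K$, all the perturbations tend to 0 with $\omega_1$. For small $\omega_1$, the strict inequalities used for $d$ persist, and the values of different stages remain separated. So (AG) follows the schedule. Also, (4) and the bound $N=O(\lambda^2)$ remain valid.

*Conclusion.* After stage $K$, both copies of $\Gamma_K$ have lost all their walls, and the earlier grids in parallel with them are cut. Since $T_Ku_K=25\lambda$, both branches have length at least $24\lambda$. Later deletions cannot shorten them. Thus $\rho(\bar S)\ge24\lambda^2$, and (4) gives a ratio $\Omega(\lambda)=\Omega(\sqrt N)$. $\square$

The example depends on traffic leaving an edge that is still present. This cannot happen if only the load of the deleted edge is rerouted. That rule goes back to Minoux's work on concave cost flows (see [2] [3]).

**Rerouting greedy algorithm (RG)**

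(a) Take $S=U$. Route the requirements on shortest chains, obtaining loads $Y(e)$.

(b) Select $e\in S$ maximizing $\Delta'(e)=\ell(e)-Y(e)\,\pi_S(e)$, with $\Delta'(e)=-\infty$ for a bridge.

(c) If $\Delta'(e)\le0$, STOP. Otherwise delete $e$, add $Y(e)$ to the loads along a shortest remaining chain between its ends, and return to (b).

**Theorem 6 :**

*On a proportional problem, the value $\Delta'(e)$ of a surviving edge never increases. Hence (RG) can be carried out exactly with stored values, in the manner of (AG). Its final network satisfies the bound of Theorem 2.*

**Proof :** The load and the detour of a surviving edge never decrease. An edge receives load only when it lies on a shortest chain of the current network, so $Y(e)>0$ implies $\pi_S(e)\ge0$. The product $Y(e)\pi_S(e)$ is therefore nonnegative and nondecreasing, which proves the first assertion.

Now replace the variable cost by $\sum_{e\in S}Y(e)\ell(e)$. This quantity is at least $\rho(S)$, and it initially equals $\rho(U)$. Deleting $e$ raises it by exactly $\ell(e)-\Delta'(e)\ge0$. With $\Delta'$ as the saving, (2) and (3) hold, and an edge longer than another chain between its ends carries no load. The proofs of Lemmas 1 and 2 and of Theorem 2 then apply unchanged. $\square$

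Thus, for planar proportional problems, the effect of acceleration depends on the quantity that is stored. Storing the true savings raises the worst-case ratio to $\Theta(\sqrt N)$. Storing the local rerouting estimates keeps it at $O(\log^2N)$.
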